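# A STAIRCASE LAW FOR THE NUMBER OF SOLUTIONS OF CONTRACTIVE FINITE-VALUED QUASIVARIATIONAL INCLUSIONS

Claude

*Autonomous unpublished manuscript*

In this paper we count the solutions of the set-valued quasivariational inclusion of Shim et al., under the hypotheses of their existence theorem, when the data offer at most $k$ choices at each point. Let $\theta<1$ be the contraction constant of the problem and let $\theta_j$ be the positive root of $t^{j+1}+t^2=1$. For $\theta_j<\theta<\theta_{j+1}$, the largest possible number of solutions in an infinite-dimensional Hilbert space is $(k!)^je^{O(k)}$. If there are at most two choices at each solution, the largest number has order $k^j$ in this range, and order $k^{3/2}$ at $\theta=\theta_2$. The same results hold for the fixed points of finite-valued contractions.

**Key Words :** Quasivariational Inclusion; Set-Valued Contraction; Number of Solutions; Kraft Inequality; Lipschitz Extension

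## 1. INTRODUCTION

Resolvent methods reduce variational inclusions to fixed point problems. For single-valued data, the contraction principle then gives exactly one solution. For set-valued data, the theorem of Nadler [7] gives at least one and says nothing about how many there are.

In 1994, Hassouni and Moudafi [3] applied resolvents to single-valued inclusions. In 2000, Shim et al. [12] proved existence for an inclusion in which both the operator and the shift of the constraint are set-valued. Uniqueness for single-valued shifts was later studied in [8, 14]. The properties that a fixed point set inherits from the values of a contraction were examined in [1, 11]. Closed convex values give an absolute retract [9], and compact values give a compact set [10]. For the complexity of finding one fixed point, we refer to [13].

We ask what replaces uniqueness in [12]: *how many solutions can there be if the data offer at most $k$ choices at each point?* We know of no published estimate of this number. We show that it is bounded in terms of $k$ and the contraction constant $\theta$ alone. In infinite dimension, its rate of growth in $k$ jumps at each of the numbers

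$$\theta_1=0.7071\ldots,\quad \theta_2=0.7548\ldots,\quad \theta_3=0.7861\ldots,\quad\ldots,\qquad \theta_j^{\,j+1}+\theta_j^2=1,$$

which increase to $1$. Between two consecutive ones, the growth is an integer power of $k!$, up to an exponential factor (Theorems 4.1 and 4.2). At a jump the exponent need not be an integer, as we show for problems with at most two choices at each solution (Theorem 4.3).

Our upper bound has the form of Kraft's inequality for prefix codes. Descent to subsets of smaller radius and iterated blow-up are familiar devices. Both appear, together with a question of Kraft type, in the work [2] on nearest neighbour graphs. The main new steps here are an exact count of the scales that one value can serve, and a construction attaining that count.

## 2. PRELIMINARIES

Let $H$ be a real Hilbert space, and let $B(c,r)$ denote a closed ball. Let $CB(H)$ be the family of nonempty closed bounded subsets of $H$ with the Hausdorff metric. Let $S,T,G:H\to CB(H)$, $p,m:H\to H$ and $N:H\times H\to H$, and let $M$ be maximal monotone. The problem of [12] is to find $u\in H$ such that

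$$0\in N(x,y)+M(p(u)-m(z))\quad\text{for some }x\in Su,\ y\in Tu,\ z\in Gu. \tag{2.1}$$

We call $u$ a *solution*. As in [12], we assume the following.

- $S,T,G$ are Lipschitz with constants $\eta,\gamma,s$, and $m$ is $\lambda$-Lipschitz.
- $N$ is Lipschitz in its two arguments with constants $\beta,\xi$.
- $\langle N(x,y)-N(x',y),u-u'\rangle\ge\alpha\|u-u'\|^2$ for $x\in Su$, $x'\in Su'$, $y\in H$, where $\alpha>0$.
- $p$ is $\delta$-strongly monotone and $\sigma$-Lipschitz.

We say that the problem *has constant* $\theta\in(0,1)$ if, for some $\rho>0$,

$$\lambda s+2\sqrt{1-2\delta+\sigma^2}+\sqrt{1-2\rho\alpha+\rho^2\eta^2\beta^2}+\rho\xi\gamma\le\theta. \tag{2.2}$$

The constant in [12] has $2\lambda s$ in place of $\lambda s$. Our results hold with either definition, since the examples can be taken with $m=0$.

We suppose that $T$ and $G$ have finite values, and call $\kappa(u)=|Tu|\cdot|Gu|$ the *number of choices* at $u$. Put $J=(I+\rho M)^{-1}$ and

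$$F(u)=\{u-p(u)+m(z)+J(p(u)-m(z)-\rho N(x,y)) : x\in Su,\ y\in Tu,\ z\in Gu\}.$$

*Lemma 2.1* — *The solutions of (2.1) are the fixed points of $F$. Moreover, $|F(u)|\le\kappa(u)$, and $F$ is $\theta$-Lipschitz for the Hausdorff metric.*

PROOF : The first assertion follows from the definition of $J$, as in [12, Lemma 3.1].

Next, $N(x,y)$ does not depend on $x\in Su$, an observation of Liu and Li [6]. Indeed, let $x,x'\in Su$ and $h=N(x,y)-N(x',y)$. Choose $x_t\in S(u+th)$ with $x_t\to x'$ as $t\downarrow0$. Then $\langle N(x_t,y)-N(x,y),h\rangle\ge0$, and in the limit $-\|h\|^2\ge0$. Hence $|F(u)|\le\kappa(u)$. The common value $A(u,y)$ is $\alpha$-strongly monotone and $\eta\beta$-Lipschitz in $u$, and $\xi$-Lipschitz in $y$.

Since $J$ and $I-J$ are nonexpansive, $\zeta+J(d-\zeta)$ is nonexpansive in each of $d$ and $\zeta$ (compare [8]). Given $y\in Tu$ and $z\in Gu$, choose nearest points $y'\in Tu'$ and $z'\in Gu'$. The corresponding points of $F(u)$ and $F(u')$ differ by at most

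$$2\|u-u'-p(u)+p(u')\|+\|u-u'-\rho(A(u,y)-A(u',y))\|+\rho\xi\|y-y'\|+\lambda\|z-z'\|.$$

By (2.2), this is at most $\theta\|u-u'\|$. ∎

Conversely, every finite-valued $\theta$-Lipschitz map $F$ arises in each of the following special cases, with $p=S=I$ and $\rho=1$.

(I) Take $T=F$, $G\equiv\{0\}$, $m=0$, $M=0$ and $N(x,y)=x-y$.

(II) Take $G=F$, $T\equiv\{0\}$, $m=I$ and $N(x,y)=x$, and let $M$ be the normal cone mapping of $\{0\}$.

For $1\le\ell\le k-1$, let $\nu(k,\ell,\theta)$ be the supremum of the number of solutions over all problems in $H$ with constant $\theta$ such that

$$\kappa(u)\le k\ \text{ for all }u\in H,\qquad \kappa(u)\le\ell+1\ \text{ for all solutions }u.$$

For $\ell=k-1$, the second condition follows from the first. By Lemma 2.1 and (I), we may count the fixed points of $\theta$-Lipschitz maps $F$ instead, with $|F(u)|$ in place of $\kappa(u)$. From now on we do so, and reuse the letters that denoted the data.

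If $b$ is a fixed point and $u\in H$, then

$$\|w-b\|\le\theta\|u-b\|\quad\text{for some }w\in F(u). \tag{2.3}$$

We need three classical facts.

1. Let $B(c(Y),r(Y))$ be the smallest ball containing a nonempty finite set $Y$. Its centre is a convex combination $\sum t_bb$ of points of $Y$ on its boundary. Consequently
$$\sum t_b\|u-b\|^2=\|u-c(Y)\|^2+r(Y)^2\qquad(u\in H). \tag{2.4}$$
2. (Kirszbraun [5].) A Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant.
3. (Johnson and Lindenstrauss [4].) For $\varepsilon>0$, any $n\ge2$ points of a Hilbert space embed in $\mathbb R^d$ with distortion at most $1+\varepsilon$, provided $d\ge C_\varepsilon\log n$.

## 3. ITERATIVE ALGORITHMS

We give two algorithms. The first isolates one solution from a finite set of solutions. The second builds contractions with many fixed points.

Put $\theta_0=0$, and let $j\ge0$ satisfy $\theta_j\le\theta<\theta_{j+1}$. For small $\omega>0$, set

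$$q=\sqrt{1-\omega^2},\qquad \Delta=\theta^2(1+\omega)^2-(1-\theta^2)q^2.$$

Take $\omega$ so small that $q\ge\max\{\theta,1/2\}$ and, if $j=0$, that $\Delta<0$. If $j\ge1$, then $\Delta>0$. In that case we put $\tau=\omega+\sqrt\Delta$ and also require

$$\tau^2(1+\theta^j)^2+\theta^{2j}<q^2. \tag{3.1}$$

This is possible because, at $\omega=0$, (3.1) is equivalent to $\theta^{j+2}+\theta^2<1$.

Fix a positive integer $L$ with $q^L<(1-\theta)/8$. For a fixed point $a$ and $r>0$, put

$$W(a,r)=\{w\in F(a):(1-\theta)r/2\le\|w-a\|\le4r\}.$$

Then

$$W(a,r)\cap W(a,r')=\emptyset\quad\text{if }r'\le q^Lr. \tag{3.2}$$

*Lemma 3.1* — *Let $Y$ be a finite set of fixed points with $r=r(Y)>0$, and let $a\in Y$. Then $W(a,r)\neq\emptyset$, and $Y$ is the union of $Y\cap B(a,r/2)$ and the sets*

$$Y_w=\{b\in Y:\|w-b\|\le\theta\|a-b\|\},\qquad w\in W(a,r).$$

*If $Y_w\neq\emptyset$ and $r(Y_w)>qr$, then $j\ge1$ and $\|w-c(Y)\|\le\tau r$.*

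PROOF : If $b\in Y$ and $\|a-b\|>r/2$, the point given by (2.3) with $u=a$ belongs to $W(a,r)$. Such a $b$ exists by the minimality of $r$. This proves the first two assertions.

Write $c=c(Y)$, $c'=c(Y_w)$ and $r'=r(Y_w)>qr$, and apply (2.4) to $Y_w$. With $u=c$ it gives $\|c-c'\|^2+r'^2\le r^2$, so $\|c-c'\|\le\omega r$. With $u=w$ and $u=a$ it gives

$$\|w-c'\|^2\le\theta^2\|a-c'\|^2-(1-\theta^2)r'^2\le\Delta r^2.$$

Thus $\Delta\ge0$, so $j\ge1$, and $\|w-c\|\le\tau r$. ∎

*Algorithm 3.1* — Suppose that $|F(u)|\le k$ for all $u$. Let $Y_0$ be a nonempty finite set of fixed points with positive weights $\mu$. While $|Y_n|\ge2$, put $c_n=c(Y_n)$ and $r_n=r(Y_n)$, and choose $Y_{n+1}\subset Y_n$ as follows. Steps (a) and (b) are used if $j\ge1$, and step (c) if $j=0$.

(a) If some $Z\subset Y_n$ has $\mu(Z)\ge\mu(Y_n)/(2L)$ and $r(Z)\le qr_n$, take $Y_{n+1}=Z$.

(b) Otherwise $Y_n\setminus B(c_n,qr_n)$ carries at least half the weight of $Y_n$. By (2.3), it is covered by the balls $B(w,\theta r_n)$, $w\in F(c_n)$. Let $Y_{n+1}$ be its heaviest intersection with one of them. Then $\mu(Y_{n+1})\ge\mu(Y_n)/(2k)$.

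(c) Choose $h\ge1$ such that $Z=\{b\in Y_n:|W(b,r_n)|=h\}$ has weight at least $2^{-h}\mu(Y_n)$. Lemma 3.1, applied to $Y_n$ and a point of $Z$, covers $Z$ by $h+1\le2^h$ sets of radius at most $qr_n$. Let $Y_{n+1}$ be the heaviest intersection of $Z$ with one of them. Then $\mu(Y_{n+1})\ge4^{-h}\mu(Y_n)$.

In every case $r_{n+1}\le qr_n$, so the algorithm stops at a single point.

For the second algorithm, let $j\ge1$ and $0<t<1$ be arbitrary. Take a rooted tree of depth $j$ in which the root has $n_1$ children and every other vertex of depth less than $j$ has $n$ children. Write $|v|$ for the depth of $v$ and $v^-$ for its parent. The letters $a,b$ denote leaves.

Let $E$ be a Euclidean space with an orthonormal basis $(e_v)$ indexed by the nonroot vertices, and let $E_+$ be its nonnegative orthant. We use the standard embedding of a tree by orthogonal increments:

$$c_{\rm root}=0,\qquad c_v=c_{v^-}+d_{|v|}e_v,\qquad d_i=t^{i-1}\sqrt{1-t^2}\ \ (i<j),\qquad d_j=t^{j-1}.$$

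Thus $\|c_a\|=1$ for leaves, and $\|c_v\|^2=1-t^{2|v|}$ otherwise.

For a nonroot vertex $v$, put $x_v=c_v$ if $v$ is a leaf, and $x_v=c_{v^-}$ otherwise. In both cases $t^2\|x_v\|^2-\|c_v\|^2=t^2-1$. Therefore

$$\begin{aligned}Q_v(x,y)&:=t^2\|x-x_v\|^2-\|y-c_v\|^2\\&=t^2\|x\|^2-\|y\|^2+t^2-1+2\langle y,c_v\rangle-2t^2\langle x,x_v\rangle.\end{aligned} \tag{3.3}$$

Suppose that points $w_a\in E_+$ are given such that

$$\|w_a-w_b\|\le t\|c_a-c_b\|,\qquad \|w_a\|^2\le2t^2-1,\qquad \langle w_a,c_v\rangle\ge t^2\langle c_a,x_v\rangle\ \ (v\ne a). \tag{3.4}$$

*Algorithm 3.2* — For each nonroot vertex $v$, in order of increasing depth, choose a $t$-Lipschitz map $f_v:E\to E_+$ such that

(i) $f_v(x_v)=c_v$;

(ii) $f_v(c_a)=w_a$ for every leaf $a\neq v$;

(iii) if $|v|\ge2$, then $f_v=f_{v^-}$ on $D_v=\{e_v,e_{v^-}\}^\perp$.

*Lemma 3.2* — *Under (3.4), Algorithm 3.2 can be carried out. Moreover, for $0<\varepsilon\le1$ there are bounded $(1+\varepsilon)t$-Lipschitz maps $\tilde f_b:E\to E$, indexed by the leaves, with*

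$$\tilde f_b(c_b)=c_b,\qquad \tilde f_b(c_a)=w_a\quad(a\ne b),$$

*which together take at most $n_1+4jn/(\varepsilon d)$ values at each point. Here $d=\min_i d_i$.*

PROOF : The data in (ii) and (iii) define a $t$-Lipschitz map. This follows from (3.4) if $|v|=1$, and otherwise they are restrictions of $f_{v^-}$. To add (i), we must check that $Q_v\ge0$ on these data.

For (ii), this follows from (3.3) and (3.4). For (iii), let $x\in D_v$ and $y=f_{v^-}(x)\in E_+$. The vector $x_v-x_{v^-}$ lies in the span of $e_v$ and $e_{v^-}$, so

$$Q_v(x,y)=Q_{v^-}(x,y)+2d_{|v|}\langle y,e_v\rangle\ge0.$$

Kirszbraun's theorem, followed by projection onto $E_+$, now gives $f_v$.

Put $\zeta=\varepsilon d/(1+\varepsilon)$. Define $R:E\to E$ by first projecting onto the convex hull of the points $c_a$, and then applying

$$\xi\mapsto\min\{\xi,(1+\varepsilon)(\xi-\zeta)_+\}$$

to each coordinate. Then $R$ is bounded and $(1+\varepsilon)$-Lipschitz, and it fixes every $c_a$. A point of the hull has nonnegative coordinates with sum at most $j$. Hence $Rx$ has at most $h=2j/(\varepsilon d)$ nonzero coordinates.

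Let $\tilde f_b=f_b\circ R$. At most $h(n+1)$ vertices $v$ of depth at least $2$ satisfy $Rx\notin D_v$. By (iii), each $f_b(Rx)$ equals $f_v(Rx)$ for one of these vertices or for a vertex of depth $1$. This gives the stated count. ∎

## 4. MULTIPLICITY THEOREMS

We first obtain an upper bound from Algorithm 3.1, and then show that Algorithm 3.2 attains it.

**Theorem 4.1** — *Let $j\ge0$ and $\theta_j\le\theta<\theta_{j+1}$. There is $C=C(\theta)\ge1$ such that every problem (2.1) with constant $\theta$ and with $\kappa\le k$ on $H$ satisfies*

$$\sum_{u\ \text{a solution}}(Ck^j)^{1-\kappa(u)}\le1.$$

*In particular, $\nu(k,\ell,\theta)\le(Ck^j)^\ell$ in every Hilbert space.*

PROOF : Put $C=(4L)^L$. Run Algorithm 3.1 on any nonempty finite set $Y_0$ of fixed points, with weights $\mu(b)=(Ck^j)^{1-|F(b)|}$. Let $a$ be the final point and put $l=|F(a)|-1$. It suffices to prove

$$\mu(Y_0)\le(Ck^j)^l\mu(a), \tag{4.1}$$

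because the right side equals $1$.

The sets $W_n=W(a,r_n)$, one for each step, are nonempty subsets of $F(a)\setminus\{a\}$. By (3.2), $W_n$ and $W_{n'}$ are disjoint when $|n-n'|\ge L$. Hence $\sum|W_n|\le Ll$, and there are at most $Ll$ steps.

If $j=0$, step $n$ divides the weight by at most $4^{|W_n|}$, and (4.1) follows.

Let $j\ge1$. A step of type (a) divides the weight by at most $2L$, and a step of type (b) by at most $2k$. So it is enough to show that at most $jl$ steps have type (b). We assign a point $w_n\in W_n$ to each such step.

First consider those with $|W_n|\le2L-1$. Lemma 3.1 covers $Y_n$ by at most $2L$ sets, one of which has weight at least $\mu(Y_n)/(2L)$. Since (a) did not apply, its radius exceeds $qr_n\ge r_n/2$. The lemma therefore supplies $w_n\in W_n$ with

$$\|w_n-c_n\|\le\tau r_n. \tag{4.2}$$

Next take the remaining steps of type (b) one at a time. Each has $|W_n|\ge2L$, while at most $2L-2$ points assigned to other steps can lie in $W_n$. We may thus choose $w_n$ different from all points already assigned.

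Suppose that one point is assigned to $j+1$ steps. All of them then satisfy (4.2). Let $n$ be the first and $n'$ the last. A step of type (b) multiplies the radius by at most $\theta$, so $r_{n'}\le\theta^jr_n$. Also, $Y_{n'}$ lies outside $B(c_n,qr_n)$. Applying (2.4) to $Y_{n'}$ with $u=c_n$, we get

$$q^2r_n^2\le\|c_n-c_{n'}\|^2+r_{n'}^2\le\tau^2(r_n+r_{n'})^2+r_{n'}^2\le\big(\tau^2(1+\theta^j)^2+\theta^{2j}\big)r_n^2.$$

This contradicts (3.1). Each of the $l$ points of $F(a)\setminus\{a\}$ is therefore assigned at most $j$ times, and (4.1) follows. ∎

**Theorem 4.2** — *Let $j\ge1$ and $\theta_j<\theta<1$. There are $c,K>0$, depending only on $j$ and $\theta$, such that*

$$\nu(k,\ell,\theta)\ge(ck^j)^\ell\qquad\text{whenever }1\le\ell\le k-1\text{ and }\dim H\ge K\log k.$$

*If also $\theta<\theta_{j+1}$, then under the same conditions*

$$\nu(k,\ell,\theta)=k^{j\ell}e^{O(\ell)},\qquad\text{and in particular}\qquad \nu(k,k-1,\theta)=(k!)^je^{O(k)},$$

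*with implied constants depending only on $\theta$.*

PROOF : *Step 1: one block.* Take $t=\theta_j$, $2\le n_1=n\le k$ and $w_a=t^2c_{a^-}$. The first condition of (3.4) holds because $c_{a^-}$ is obtained from $c_a$ by deleting the leaf coordinates. The second holds because

$$\|w_a\|^2=t^4-t^{2j+2}=t^4-(1-t^2)^2=2t^2-1.$$

The third holds because $\langle c_{a^-},c_v\rangle=\langle c_a,c_v\rangle\ge\langle c_a,x_v\rangle$ for $v\neq a$.

Fix $\varepsilon\in(0,1]$ with $(1+\varepsilon)^2t<\theta$. If $K$ is large enough, the maps $\tilde f_b$ of Lemma 3.2 take at most $Kn$ values at each point. For large $K$, the Johnson–Lindenstrauss lemma also gives $n^j$ points $u_a\in H$ with

$$\|c_a-c_b\|<\|u_a-u_b\|\le(1+\varepsilon)\|c_a-c_b\|\qquad(a\ne b).$$

For small $r>0$, the balls $B(u_a,r)$ are disjoint, and the map equal to $c_a$ on $B(u_a,r)$ is nonexpansive. Extend it to a nonexpansive map $V:H\to E$. Extend $c_a\mapsto u_a$ to a $(1+\varepsilon)$-Lipschitz map $U:E\to H$.

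Let $\chi:H\to[0,1]$ have bounded support and equal $1$ on all these balls, and put

$$g_b=\chi\cdot(U\circ\tilde f_b\circ V).$$

The maps in parentheses are bounded and $(1+\varepsilon)^2t$-Lipschitz. Hence every $g_b$ is $\theta$-Lipschitz if we choose $\chi$ with a sufficiently small Lipschitz constant. The maps $g_b$ take at most $Kn$ values at each point. On $B(u_a,r)$ we have

$$g_a\equiv u_a,\qquad g_b\equiv Uw_a\quad(b\neq a). \tag{4.3}$$

*Step 2: nesting.* Consider finite families of $\theta$-Lipschitz self-maps of $H$ with bounded supports and pairwise distinct fixed points. Call such a family a *$(k,\ell)$-family* if its members take at most $k$ values at each point, and at most $\ell+1$ values at each of these fixed points. The zero map alone is a $(k-\ell,0)$-family.

Let $\mathcal G$ be a $(k-1,\ell-1)$-family. We construct a $(k,\ell)$-family with at least $(k/(2K))^j|\mathcal G|$ members. If $k<2K$, then $\mathcal G$ itself will do.

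Otherwise, take the block with $n=\lfloor k/K\rfloor$. After conjugating $\mathcal G$ by a dilation, we may assume that its supports and fixed points lie in $B(0,r/2)$. Form the maps

$$u\mapsto g_b(u)+g(u-u_b),\qquad b\text{ a leaf},\ g\in\mathcal G.$$

Near any point, one of the two summands is constant. Thus each map is locally, and hence globally, $\theta$-Lipschitz. Its fixed point is $u_b$ plus the fixed point of $g$, so all these fixed points are distinct.

On $B(u_a,r)$, by (4.3), the values are the points $u_a+g(u-u_a)$ and the one further point $Uw_a$. Outside the balls there are at most $Kn\le k$ values. We have therefore obtained a $(k,\ell)$-family with $n^j|\mathcal G|$ members.

Starting from the zero map and using this construction $\ell$ times, we get a $(k,\ell)$-family with at least

$$\prod_{i=0}^{\ell-1}\Big(\frac{k-i}{2K}\Big)^j\ge\Big(\frac{k}{2eK}\Big)^{j\ell}$$

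members. Let $F(u)$ be the set of their values at $u$. Then $F$ is $\theta$-Lipschitz, and its fixed points are exactly those of the members. This proves the lower bound. The remaining assertions follow from Theorem 4.1. ∎

*Remark 4.1* : The order $\log k$ of the dimension is optimal. In $\mathbb R^d$, a ball is covered by $5^d$ balls of half its radius. Passing to the heaviest part at each step and using (3.2) as above gives $\nu(k,\ell,\theta)\le5^{dL\ell}$.

By Theorem 4.2, in infinite dimension $\nu(k,1,\theta)$ has order $k$ just below $\theta_2$ and order $k^2$ just above it. At $\theta_2$ it has neither order.

**Theorem 4.3** — *If $H$ is infinite-dimensional, there are absolute constants $c,C>0$ such that*

$$ck^{3/2}\le\nu(k,1,\theta_2)\le Ck^{3/2}\qquad(k\ge2).$$

PROOF : Below, $c$ and $C$ denote positive absolute constants whose values may change.

*Lower bound.* Use the tree with $j=2$ and $n_1=n^2$, and let $t$ be close to $\theta_2$. For a leaf $a$, let $\bar c$ be the mean of $c_b$ over the children $b$ of $a^-$. For these $b$ we have $\langle\bar c,c_b\rangle=\|\bar c\|^2=1-t^2+t^2/n$. Put

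$$w_a=t^2(1-t^2)\,\bar c/\|\bar c\|^2,\qquad\text{so that}\qquad\|w_a\|^2\le t^4(1-t^2)-c/n.$$

Since $t^4(1-t^2)=2t^2-1$ at $t=\theta_2$, the second condition of (3.4) holds for $t=\theta_2-c'/n$, where $c'>0$ is a small absolute constant.

The third condition is an equality when $v$ is a sibling of $a$, and its right side vanishes for every other $v\ne a$. For the first condition, note that $w_a=w_b$ for siblings. For other pairs, $\|w_a-w_b\|^2\le2(2t^2-1)\le t^2\|c_a-c_b\|^2$.

Lemma 3.2 with $\varepsilon=\theta_2/t-1$ gives $n^3$ maps which are $\theta_2$-Lipschitz and take at most $Cn^2$ values at each point. They take at most two values at each of their fixed points $c_a$. Embed $E$ in $H$ and compose the maps with the orthogonal projection onto $E$. Taking $n=\lfloor\sqrt{k/C}\rfloor$ proves the bound for large $k$. For small $k$ it follows from $\nu\ge1$.

*Upper bound.* Put $t=\theta_2$, so that $1-t^2=t^3$. Let $X$ be the set of fixed points and $N=|X|$. By Theorem 4.1, $N\le Ck^2$. We may therefore assume that $k$ is large and $N\ge k^{3/2}$. Then $\delta:=k/N\le N^{-1/3}$. After conjugating $F$ by a similarity, $X$ has mean $0$ and mean square norm $1$.

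*Step 1: a bound valid at every point.* Write $F(a)=\{a,w_a\}$ for $a\in X$. By (2.3),

$$\|w_a-b\|\le t\|a-b\|\qquad(b\in X,\ b\ne a). \tag{4.4}$$

All distances from $a$ to other points of $X$ are thus comparable to $\|w_a-a\|$. It follows that all nonzero distances in $X$ lie in $[c,C]$. Hence $\|b\|,\|w_b\|\le C$, and $\|b\|\ge c$ for all but at most one $b$.

Let $Z\subset X$ be nonempty, with mean $\bar z$ and variance $V$, and let $\mathbb E_Z$ denote the average over $b\in Z$. Average the square of (4.4) over $Z\times Z$, allowing for the diagonal. This gives

$$\mathbb E_Z\|w_b-\bar z\|^2\le(2t^2-1)V+C/|Z|. \tag{4.5}$$

Put $\gamma_b=w_b/t^2$ and $\varphi_b=t\|b\|^2-\|w_b\|^2/t$. We have

$$\|w_b-\bar z\|^2=t^2\|\gamma_b-\bar z\|^2+t^3\|\bar z\|^2-t\|w_b\|^2,\qquad \|\bar z\|^2=\mathbb E_Z\|b\|^2-V.$$

So (4.5) becomes $\mathbb E_Z(\varphi_b+\|\gamma_b-\bar z\|^2)\le V+C/|Z|$.

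For $y\in H$, put $\Gamma_b(y)=\varphi_b-\|y-b\|^2$. Since $\mathbb E_Z\|y-b\|^2=V+\|y-\bar z\|^2$, the sum over $Z$ of $\Gamma_b(y)+\frac12\|y-\gamma_b\|^2$ is at most $C$. As $Z$ is arbitrary,

$$\sum_{b\in X}\Big(\Gamma_b(y)+\tfrac12\|y-\gamma_b\|^2\Big)_+\le C\qquad(y\in H). \tag{4.6}$$

Put $\Phi_b(x)=\max_{y\in F(x)}\Gamma_b(y)$ and $\eta_b=\varphi_b-t^2\|b\|^2$. From (4.6) and (2.3),

$$\sum_b\Phi_b(x)_+\le Ck,\qquad \Phi_b(x)\ge\eta_b+2t^2\langle x,b\rangle-t^2\|x\|^2. \tag{4.7}$$

*Step 2: clusters.* Taking $Z=X$ in (4.5) gives $\sum\eta_b\ge-C$. Taking $x=0$ in (4.7) gives $\sum(\eta_b)_+\le Ck$. Hence $\sum|\eta_b|\le Ck$. By this, (4.6) and Markov's inequality, at least $N/2$ points $b$ satisfy

$$\|b\|\ge c,\qquad|\eta_b|\le C\delta,\qquad\Gamma_b(y)+\tfrac12\|y-\gamma_b\|^2\le C\delta\quad\text{for all }y\in F(0). \tag{4.8}$$

We keep only these points. For each of them choose $y_b\in F(0)$ with $\|y_b-b\|\le t\|b\|$. Then $\Gamma_b(y_b)\ge\eta_b$, so $\|y_b-\gamma_b\|\le C\sqrt\delta$. Also $\langle y_b,b\rangle\ge(1-t)\|b\|^2$. There are therefore absolute constants $\beta,\varepsilon>0$ such that $\langle z,b\rangle\ge\beta$ whenever $\|z-y_b\|\le\varepsilon$.

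We now use the usual ball-growing argument. Put $s=\varepsilon/\log_2N$, and choose $z$ among the remaining points $y_b$. Let $n_q$ be the number of remaining $b$ with $\|y_b-z\|\le qs$. Some integer $0\le q\le\log_2N$ satisfies $n_{q+1}\le2n_q$. Make the $n_q$ points a cluster, remove all $n_{q+1}$ points, and repeat.

We obtain clusters $X_i$ with distinct centres $z_i\in F(0)$, so there are at most $k$ clusters. Together they contain at least $N/4$ points. Moreover, $\|z_i\|\le C$, and $\langle z_i,b\rangle\ge\beta$ for $b\in X_i$. If $b$ and $b'$ lie in different clusters, then $\|y_b-y_{b'}\|>s$.

*Step 3: few points are active at any $x$.* Put $h=\Lambda\delta$, where $\Lambda\ge1$ is a large absolute constant. The constants $c,C$ will not depend on $\Lambda$, and $k$ is taken large in terms of $\Lambda$. Call $b\in X_i$ *active at $x$* if

$$\|x\|^2\le h,\qquad\Phi_b(x)\ge\beta h,\qquad\Phi_b(x-hz_i)\le\beta h/2.$$

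We claim that at most $Ck$ points are active at $x$. Assign each active $b$ to some $y\in F(x)$ with $\Gamma_b(y)\ge\beta h$, and fix one such $y$.

There is $y^0\in F(0)$ with $\|y-y^0\|\le\sqrt h$. If $b$ is assigned to $y$, then $\|y-b\|\le C$, so $\Gamma_b(y^0)\ge-C\sqrt h$. By (4.8), $\|y^0-\gamma_b\|\le Ch^{1/4}$. Hence

$$\|y-y_b\|\le Ch^{1/4}<s/2,$$

where the last inequality holds for large $k$ because $h\le\Lambda N^{-1/3}$. All points assigned to $y$ therefore lie in a single cluster $X_i$.

Choose $y'\in F(x-hz_i)$ with $\|y-y'\|\le Ch$. For each $b$ assigned to $y$ and each $\lambda\ge1$,

$$\begin{aligned}\Gamma_b(y+\lambda(y-y'))&=\Gamma_b(y)+\lambda(\Gamma_b(y)-\Gamma_b(y'))-\lambda(\lambda+1)\|y-y'\|^2\\&\ge\beta\lambda h/2-C(\lambda h)^2.\end{aligned}$$

If $\lambda h$ is a suitably small absolute constant, the right side is at least $c$. By (4.6), at most $C$ points are assigned to $y$. This proves the claim.

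*Step 4: many points are active at a random $x$.* Put

$$p=\frac1{\Lambda hk}=\frac N{\Lambda^2k^2}.$$

Since $N\le Ck^2$, we have $p\le1/2$ for large $\Lambda$. Let the variables $\xi_i$ be independent, equal to $1$ and to $-1$ with probability $p/2$ each, and equal to $0$ otherwise. Put

$$x=h\sum_i\xi_iz_i,\qquad x^i=x-h\xi_iz_i.$$

The vector $x^i$ is symmetrically distributed, and $\mathbb E\|x^i\|^2\le Ch^2pk=Ch/\Lambda$. So, for $b\in X_i$, with probability at least $3/8$ we have

$$\langle x^i,b\rangle\ge0\quad\text{and}\quad\|x^i\|^2\le Ch/\Lambda. \tag{4.9}$$

Suppose that (4.9) holds and $\xi_i=1$. Then $\|x\|^2\le Ch/\Lambda\le h$, and (4.7) gives

$$\Phi_b(x)\ge2t^2\beta h-Ch/\Lambda\ge\beta h,$$

since $2t^2>1$ and $\Lambda$ is large. Thus $b$ is active unless $\Phi_b(x^i)>\beta h/2$.

The law of $x^i$ is that of $x$ conditioned on $\xi_i=0$, an event of probability at least $1/2$. By (4.7),

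$$\sum_i\sum_{b\in X_i}\mathbb P\big(\Phi_b(x^i)>\beta h/2\big)\le Ck/h=CN/\Lambda\le N/32.$$

Since $\xi_i$ is independent of $x^i$, the expected number of active points is at least

$$\frac p2\Big(\frac38\cdot\frac N4-\frac N{32}\Big)=\frac{N^2}{32\Lambda^2k^2}.$$

By Step 3, this is at most $Ck$. Hence $N\le C\Lambda k^{3/2}$. ∎

*Remark 4.2* : By (I) and (II), the lower bounds are attained with $T$ alone set-valued, and also with the shift $G$ alone set-valued. At $\theta=\theta_j$ in infinite dimension, Theorems 4.1 and 4.2 place $\nu(k,\ell,\theta_j)$ between $(ck^{j-1})^\ell$ and $(Ck^j)^\ell$. Apart from the case treated in Theorem 4.3, we have not determined the order at these values.
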